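# Learning a Circuit When Some Wires Are Sealed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning an acyclic Boolean circuit by injecting values on its wires and observing its output, when each internal wire is independently *sealed* against injection with probability $q$. The case $q=0$ is the value injection model of Angluin, Aspnes, Chen and Wu, and $q=1$ is learning with membership queries. For circuits of size $N$, constant fan-in $k$ and logarithmic depth, we show that there is a sharp transition at $q=1/k$. Below it the circuits are exactly learnable in polynomial time. At it, $2^{\Theta(\log^3 N)}$ queries are necessary and sufficient, and above it the number is $2^{\Theta(N)}$. Above the threshold we also compile any formula into a circuit on which value injection can be simulated by membership queries. The simulation needs no computational assumption, and it transfers the cryptographic hardness of PAC learning **NC1** to this setting. Finally, below the threshold, circuits of arbitrary depth are learnable in quasi-polynomial time if counterexamples are available.

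## 1 Introduction

We determine how much control over the interior of a shallow circuit a learner needs when it can observe only the output. For fan-in 2, control of a random 51% of the wires gives polynomial time learning. Control of a random 49% can leave the learner no better off than if it controlled only the inputs.

Angluin, Aspnes, Chen and Wu [3] introduced value injection queries, motivated by the disruption and overexpression of genes in a regulatory network. The learner fixes the values of any set of wires and sees the value of the output wire. They showed that circuits of constant fan-in and logarithmic depth are then learnable in polynomial time. The model has been extended to large alphabets and analog circuits [2] and to probabilistic circuits [1]. In each case every wire is available for injection.

When only the inputs can be set, the same circuits appear to be unlearnable. Angluin and Kharitonov [4] showed that Boolean formulas are not PAC-learnable in polynomial time with membership queries if factoring Blum integers is hard.

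An experimenter is usually between these extremes, since some genes cannot be perturbed and some wires of a chip cannot be reached. Thus we ask: *If only a random fraction of the wires accept injected values, at what fraction does learning become tractable?*

The answer is $1-1/k$. The threshold comes from percolation, but percolation alone settles neither side. Below the threshold, clusters of sealed wires act as unknown gates of logarithmic fan-in, for which the algorithms of [2, 3] give at best quasi-polynomial bounds. Above it, large clusters exist, but a hard circuit must be designed before they are known, and it must keep its secrets although a constant fraction of its wires can be overridden.

## 2 The Model

### 2.1 Circuits

We follow [3], with Boolean values. A *circuit* $C$ has a set $W$ of at most $N$ wires and an output wire $z$. Each wire $w$ has a set $I(w)$ of input wires and a *gate* $g_w$, which is an arbitrary Boolean function of them. The graph with edges from $I(w)$ to $w$ is acyclic. The *fan-in* is the largest $|I(w)|$, and the *depth* is the largest number of edges on a directed path. Wires of fan-in zero carry constants and are the *inputs* of the circuit.

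An *experiment* is a vector $s\in\{0,1,*\}^W$. If $s_w=*$, then $w$ is *free* and takes the value computed by its gate. Otherwise $w$ is *fixed* to $s_w$. The resulting value of $z$ is $C(s)$. We write $s|_{w=a}$ for $s$ with coordinate $w$ changed to $a$. Fixing a wire to the value it already takes changes no values. Logarithms are base 2.

### 2.2 Sealed wires

A *sealed set* $S$ is a set of wires containing no input and not containing $z$. The remaining wires are *open*. At *rate* $q$, each eligible wire belongs to $S$ independently with probability $q$. The set is drawn once, after the circuit is chosen.

An experiment is *admissible* if it leaves $S$ free. The *behavior* of $(C,S)$ is the map $s\mapsto C(s)$ on admissible experiments.

The *contraction* $C/S$ is a circuit on the open wires. In it, $v$ is an input to $w$ if $C$ has a directed path from $v$ to $w$ whose interior wires are all sealed. Its gates are obtained by composing the gates of $C$. It is acyclic and has the same behavior as $(C,S)$.

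### 2.3 Queries

A *value injection query* (VIQ) returns $C(s)$ for an admissible $s$. A *membership query* is a VIQ that fixes exactly the inputs. A *behavioral equivalence query* (BEQ) proposes a circuit on the open wires and returns an admissible experiment on which it is wrong, if there is one.

In *PAC learning*, the learner receives labeled assignments to the inputs from an arbitrary distribution and must predict the output with a prescribed small constant error. Replacing each BEQ by a sample turns a learner using VIQ's and BEQ's into a PAC learner using VIQ's [3, Proposition 1].

### 2.4 The Problem

The learner knows $N$, $q$, the bounds on fan-in and depth, and the list of open wires, with the inputs and output marked. Outside the PAC setting, it must find a circuit on the open wires with the behavior of $(C,S)$. Like $C/S$ itself, this circuit may have large fan-in. Our lower bounds hold for every representation of the hypothesis.

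An algorithm *handles* $(C,S)$ if it succeeds with probability at least $2/3$, for every choice of counterexamples or example distribution. It *learns a class at rate $q$* if, for every $C$ in the class, it handles $(C,S)$ with probability at least $1/2$ over $S$. Our exact learning algorithms are deterministic and achieve probability $1-1/N$.

## 3 Result summary

**Theorem 1.** *Fix $k\ge2$, and consider learning circuits of size at most $N$, fan-in at most $k$ and depth at most $c\log N$ at rate $q$ using VIQ's.*

1. *Fix $c\ge1$. Let $q=(1-\varepsilon)/k$, where $\varepsilon\in[0,1]$ may depend on $N$, and let $J=\min(1/\varepsilon,\log N)$, with $1/0=\infty$. The optimal number of queries and the optimal running time are both $N^{\Theta(J^2)}$. The implied constants depend only on $k$ and $c$.*
2. *For fixed $q>1/k$ and a sufficiently large constant $c$, both are $2^{\Theta(N)}$.*

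Table 1: Results for fan-in $k$ and a fixed rate $q$

| Depth | Rate | Query types | Learnability | Reference |
|---|---|---|---|---|
| Logarithmic | $q<1/k$ | VIQ | Poly-time | Theorem 13 |
| Logarithmic | $q=1/k$ | VIQ | $2^{\Theta(\log^3N)}$ queries | Theorems 4, 13 |
| Logarithmic | $q>1/k$ | VIQ | $2^{\Theta(N)}$ queries | Theorems 3, 8 |
| Logarithmic | $q>1/k$ | VIQ/BEQ or VIQ/PAC | Cryptographically hard | Corollary 7 |
| Unbounded | $q>0$ | VIQ | $N^{\Omega(\log N)}$ queries | Theorem 14 |
| Unbounded | $q<1/k$ | VIQ/BEQ | $N^{O(\log N)}$ time | Theorem 15 |

Section 4 proves the negative results for shallow circuits. Section 5 gives the learning algorithm, and Section 6 treats arbitrary depth.

### 3.1 Relation to earlier algorithms

For fan-in $k$ and depth $d$, the algorithm of [3] takes time $2^{O(kd)}N^{O(k)}$. The Distinguishing Paths algorithm of [2], which needs restrictions on the graph, also has $k$ in the exponent of $N$. Theorem 8 removes the fan-in from the exponent of $N$. It also replaces $kd$ by the largest number of wires feeding a single path. Both changes are needed, because the fan-in and depth of $C/S$ may each be logarithmic. In exchange, the gates of our hypothesis are DNF formulas of unrestricted fan-in.

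We take test paths and the bottom-up construction of the hypothesis from [3]. Paths are grown backward from the output in both [2] and [3].

### 3.2 Relation to tamper resilience

Ishai, Prabhakaran, Sahai and Wagner [7] protect circuits with memory against restricted tampering by making them erase their secrets. Faust, Pietrzak and Venturi [6] allow tampering with every wire, provided that each attempt may fail. They assume tamper-proof gadgets and allow a small amount of leakage. Our circuits have no memory or special components, and the learner knows exactly where injection fails.

The compiler of Section 4.2 borrows several ideas. Configuring a circuit around random defects is familiar from wafer-scale integration [9], and activating a circuit by a key is familiar from logic locking [11]. Angluin and Kharitonov [4] use authentication to make queries useless, and our tags are a secret-key version of Lamport's [8]. The gadget chain of [3] exploits the fact that injection cannot recover a signal once it has been blocked.

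## 4 What Can Sealed Wires Hide?

### 4.1 Locks

A *lock* is a circuit of AND gates whose inputs carry the constant 0, with a distinguished non-input wire $r$, its *root*. Its *cluster* consists of the wires joined to $r$ by a directed path that is entirely sealed, ends included. The lock has *strength* $m$ if $r$ is sealed and every set of open wires meeting all paths from the inputs to $r$ has at least $m$ elements.

**Lemma 2.** *Let $K$ consist of disjoint locks whose roots feed a tree of OR gates with output $z$. Suppose that with probability at least $9/10$ over $S$, some lock has strength $m$. Then learning the circuits that have the same graph as $K$ requires at least $2^m/5-1$ VIQ's.*

*Proof.* Choose $a\in\{0,1\}^W$ uniformly subject to $a_z=0$. The target gives wire $w$ the gate
$$(y_v)_{v\in I(w)}\mapsto a_w\oplus g_w\big((y_v\oplus a_v)_{v\in I(w)}\big).$$
Define the *logical value* of $w$ to be its value XOR $a_w$. Logical values obey the gates of $K$.

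Condition on a set $S$ for which a lock $L$ with root $r$ has strength $m$, on the learner's coins, and on $a$ outside $L$. Consider a reference oracle that answers as if $r$ always had logical value 0. Its answers do not depend on $a$ inside $L$. Against it, a learner limited to $Q$ queries therefore asks a fixed list of queries and outputs a fixed hypothesis $H$.

For an admissible $s$, let $T(s)$ be the set of fixed wires having a path to $r$ whose other wires are free. If some path from an input to $r$ is entirely free, then $r$ has logical value 0. Otherwise $T(s)$ meets every such path, so $|T(s)|\ge m$. In that case $r$ has logical value 1 exactly when $s_v\ne a_v$ for all $v\in T(s)$. Hence, except with probability $Q2^{-m}$, the true oracle agrees with the reference oracle on the whole list and the learner outputs $H$.

The experiments that fix exactly the open wires of $L$ share a common set $T(s)$. Their output is the logical value of $r$. Thus the behavior determines at least $m$ bits of $a$ inside $L$, and $H$ is correct with probability at most $2^{-m}$. A learner succeeds with overall probability at least $1/3$, so $1/3\le1/10+(Q+1)2^{-m}$. □

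**Theorem 3.** *For fixed $q>1/k$, learning circuits of fan-in $k$ and depth $O(\log N)$ requires $2^{\Omega(N)}$ VIQ's.*

*Proof.* Choose $\gamma$ with $1<\gamma<kq$ and an integer $A>k$ such that $q'=q(1-k/A)$ satisfies $kq'>\gamma$. Let $n_j=\lceil\gamma^j\rceil$.

We build a random lock. Layer 0 is the root, and layer $j$ has $An_j$ gates for $1\le j\le h$. Each gate in layer $j<h$ makes $k$ independent uniform choices of an input from layer $j+1$. Each gate in layer $h$ reads its own input wire.

Let $Z_j$ count the cluster wires in layer $j$, and suppose $Z_j\ge n_j$. Reveal the $kn_j$ choices of $n_j$ of these wires one at a time, together with whether the chosen wire is sealed. Each choice gives a new sealed wire with conditional probability at least $q'$. Hence $Z_{j+1}\ge n_{j+1}$ with conditional probability at least
$$p_j=\Pr[\mathrm{Bin}(kn_j,q')\ge n_{j+1}].$$
Each $p_j$ is positive because $n_{j+1}\le kn_j$. The Chernoff bound gives $1-p_j\le e^{-\Omega(\gamma^j)}$ for large $j$. Therefore $p=q\prod_{j\ge0}p_j$ is positive, and some fixed wiring has $\Pr_S[Z_h\ge n_h]\ge p$.

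When $Z_h\ge n_h$, there are $n_h$ inputs each of which is the only open wire on some path to the root. The lock then has strength $n_h$. Apply Lemma 2 to $\lceil3/p\rceil$ copies. The circuit has size $O(n_h)$ and depth $h+O(1)$, so we can take $n_h=\Omega(N)$. □

At and below the threshold, a typical cluster is small. However, a circuit can contain polynomially many locks, and the learner must open the strongest one.

**Theorem 4.** *In the setting of Theorem 1(1), learning requires $N^{\Omega(J^2)}$ VIQ's.*

*Proof.* There are absolute constants $j_0\ge4$ and $p>0$ such that
$$\Pr[\mathrm{Bin}(kj^2,q)\ge(j+1)^2]\ge p\qquad\text{whenever } j_0\le j\le1/\varepsilon. \tag{1}$$
Indeed, the mean is at least $j^2-j$ and the variance is at least $j^2/4$. The required value is thus at most 8 standard deviations above the mean, and (1) follows from the Berry–Esseen theorem.

Let $h=\lfloor\eta\log N\rfloor$, where the constant $\eta>0$ is small enough that $k^h\le N^{1/4}$ and $p^h\ge N^{-1/4}$. Let $\ell=\lfloor\min(1/\varepsilon,h/2)\rfloor$, so that $\ell=\Theta(J)$ for large $N$.

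If $\ell<j_0$, it suffices to prove a bound of $\Omega(N)$. A fixed balanced binary tree on $\lfloor N/2\rfloor$ inputs can compute the parity of any subset of them. Each query returns one bit, so the bound follows by counting.

Suppose $\ell\ge j_0$. Take as the lock a complete $k$-ary tree with AND gates at levels $0,\dots,h$ and inputs at level $h+1$. Let $Z_j$ count the cluster wires at level $j$. Since $q\ge1/(2k)$, levels $0,\dots,j_0$ are entirely sealed with probability $\Omega(1)$, and then $Z_{j_0}\ge j_0^2$. Applying (1) at each later level shows that, with probability $\Omega(p^h)$,
$$Z_j\ge\min(j,\ell)^2\qquad\text{for all } j_0\le j\le h.$$
The cluster then has $T\ge h\ell^2/2$ wires.

There are $(k-1)T+1$ disjoint subtrees hanging from such a cluster. A set of open wires separating the inputs from the root must meet each of them, so the lock has strength $h\ell^2/2$. Among $\lceil\sqrt N\rceil$ copies, some lock has this strength with probability $1-o(1)$. For large $N$ the whole circuit has size at most $N$ and depth at most $\log N$, and Lemma 2 applies. □

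### 4.2 Hiding a formula

Locks obstruct exact learning by hiding rare experiments. We now show that sealed wires can hide an entire computation.

A *formula* of depth $D\ge1$ is a complete binary tree with variables at its leaves and binary Boolean functions, its *labels*, at its inner nodes. Its *shape* is the tree together with the variables at the leaves. All formulas of depth $D$ on $n$ variables can be given one common shape of depth $D+\lceil\log n\rceil$, by replacing each leaf with a tree of projections on all the variables.

**Theorem 5.** *Fix $k\ge2$, $q>1/k$ and $\delta>0$. A randomized procedure converts a formula $f(x)$ of depth $D$ and an integer $\lambda\ge1$ into a circuit $C_f(x,y)$ of fan-in $k$, size $N=\mathrm{poly}(2^D,\lambda)$ and depth $O(\log N)$. With probability at least $1-\delta$ over the graph of $C_f$ and over $S$, there are a key $y^*$ and a simulator with the following properties.*

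1. *$C_f(x,y^*)=f(x)$ for every $x$.*
2. *The simulator answers each VIQ using one membership query to $f$.*
3. *Let any algorithm be given $f$, the graph, $S$ and $y^*$, and let it make at most $Q$ VIQ's. The simulated answers all equal the true answers, except with probability $Q2^{-\lambda}$ over the remaining randomness.*

*The graph, the key and the simulator's answers are computed in time $\mathrm{poly}(N)$ from the shape of $f$, the procedure's coins and $S$, without access to the labels.*

Let $\mu=kq>1$ and $\theta=(\mu-1)/(4k)$. A *funnel* of height $L$ is a complete $k$-ary tree of non-input wires. Its inner gates are all OR or all AND. A leaf is *attached* if its whole path to the root, ends included, is sealed.

**Lemma 6.** *With probability at least $\theta$, a funnel of height $L$ has at least $\mu^L/2$ attached leaves.*

*Proof.* Given that the root is sealed, the number $Z$ of attached leaves is generation $L$ of a branching process with offspring distribution $\mathrm{Bin}(k,q)$. Thus $\mathbb EZ=\mu^L$ and $\mathrm{Var}\,Z\le\mu^{2L}/(\mu-1)$. The Paley–Zygmund inequality gives $\Pr[Z\ge\mu^L/2]\ge(\mu-1)/(4\mu)$. Multiplying by $q$ gives $\theta$. □

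*Proof. (of Theorem 5)* The circuit has three parts. A *router* contains many copies of $f$, one of which is likely to be entirely sealed. *Monitors* check that nothing is injected beside that copy, and *verifiers* check that the learner has not selected a different copy. The additional inputs $y$ are called *controls* and *tags*. All inputs carry 0 when free.

Let $p=q\theta^2/4$. Choose constants $L\ge1$ and $t\ge2$ with $(1-p)^{\mu^L/2}\le1/2$ and $3(1-p)^t\le\delta$.

*The router.* A *switch* on a wire is the AND of that wire and a new control. For a variable $x_i$, let $R(x_i)$ be the input wire $x_i$. The circuit $R(g(f_0,f_1))$ consists of a *label gate* $g$ applied to the roots of two OR funnels of height $L$. Each leaf of funnel $i\in\{0,1\}$ is a switch on its own copy of $R(f_i)$. Copies share only the inputs $x$. The router consists of $t$ copies of $R(f)$, a switch on each, and a binary OR tree on these switches with root $u_0$.

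Call a variable *good*. Call any other copy good if its label gate is sealed and each of its two funnels has an attached switch on a good copy. Every copy is good with probability at least $p$. Indeed, by induction and Lemma 6, each funnel independently succeeds with probability at least $\theta/2$.

*Monitors and verifiers.* Add a control $e_v$ for each wire $v$ of an OR funnel. Let $M$ be the total number of controls, including those of the switches. Let $L'$ be least with $\mu^{L'}\ge16\lambda M^2$. Monitors and verifiers are AND funnels of height $L'$, whose leaves are chosen independently as follows.

- A leaf of a monitor picks a uniformly random wire $v$ of the OR funnels and computes $\mathrm{NAND}(e_v,v)$.
- A leaf of a verifier picks a uniformly random control $e$ and two random secret bits $\rho_0,\rho_1$. It reads $e$ and a new tag $\tau$, and outputs 1 exactly when $\tau=\rho_e$.

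Call a monitor or verifier *good* if every wire that its leaves could pick is picked by at least $\lambda$ attached leaves. Suppose there are at least $8\lambda M^2$ attached leaves. Each count is then binomial with mean at least $8\lambda M$, so by Chebyshev's inequality it is below $\lambda$ with probability at most $1/(2M)$. Hence each monitor or verifier is good with probability at least $\theta/2\ge p$.

Let $G_1,\dots,G_t$ be the roots of $t$ monitors and $G_{t+1},\dots,G_{2t}$ the roots of $t$ verifiers. Add the *chain* $u_i=u_{i-1}\wedge G_i$, with output $u_{2t}$. This completes $C_f$. Since $M=2^{O(D)}$, the depth is $O(D+\log\lambda)$ and the size is polynomial in $2^D$ and $\lambda$. The size is also at least $\max(2^D,\lambda)$, so the depth is $O(\log N)$.

With probability at least $1-\delta$, there are a good copy of $R(f)$, a good monitor and a good verifier. Assume this from now on, and let $V$ be the first good verifier.

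*The key.* Choose a good copy of $R(f)$ and the switch on it. Recursively choose, in each of its funnels, an attached switch on a good copy. These choices depend only on the graph and $S$. The *core* consists of the chosen label gates and the funnel paths from the chosen leaves to their roots. It is entirely sealed. Let $r$ be its top label gate. A *side wire* is a wire outside the core that feeds an OR gate of the core.

The key sets the control of a switch to 1 exactly when the switch is chosen. It sets $e_v=1$ exactly when $v$ is a side wire. It sets each tag to the value that its verifier leaf accepts.

With these controls, $r$ has value $f(x)$ in any admissible experiment in which all side wires are 0. When $y=y^*$ and only inputs are fixed, all side wires are 0, all $G_i$ are 1, and $u_0$ equals $r$. This proves (1).

*The simulator.* Let $C_0$ be $C_f$ with every label replaced by the constant 0. Given $s$, let $x$ be the values that $s$ induces on the variables. The simulator queries $f(x)$ and returns $C_0(s|_{r=f(x)})$.

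Call $s$ a *forgery* if its control values differ from those of $y^*$ and the root of $V$ has value 1. We show that the simulator is right whenever $s$ is not a forgery, by comparing the true and simulated evaluations.

Suppose first that the controls differ from those of $y^*$. Verifiers read only $y$, so they have the same values in both evaluations. The root of $V$ is 0, so the chain wire it feeds is either fixed or 0. The rest of the chain reads only verifiers, and the outputs agree.

Suppose instead that the controls agree with $y^*$. Let $X$ consist of the core, all label gates, the switch on $r$, the OR tree with root $u_0$, and the chain. A wire outside $X$ with an input in $X$ is either a switch with control 0 or a monitor leaf with control 0. In both cases it ignores that input. Thus all wires outside $X$, including the side wires and the $G_i$, have the same values in both evaluations.

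If all side wires are 0, then $r$ has value $f(x)$ in both evaluations, and the outputs agree. Otherwise the good monitor has an attached leaf computing $\mathrm{NAND}(1,1)$, so its root is 0. The two evaluations then agree on the chain from that point on.

*Forgeries are rare.* Each leaf of $V$ has one secret bit that is not used in $y^*$. Condition on everything except these bits. Consider a reference oracle that evaluates $C_f$, but sets the root of $V$ to 0 whenever the controls differ from those of $y^*$. It does not depend on the unused bits, so the algorithm asks it a fixed list of queries.

If a query on this list changes a control, it is a forgery only if at least $\lambda$ tags match the unused bits of attached leaves of $V$. This has probability at most $2^{-\lambda}$. The reference oracle, the true oracle and the simulator agree on every query that is not a forgery. A union bound proves (3). □

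**Corollary 7.** *Fix $q>1/k$. Suppose circuits of fan-in $k$ and depth $O(\log N)$ are PAC-learnable at rate $q$ using VIQ's in time $T(N)\le2^{N^{o(1)}}$. Then formulas of depth $O(\log n)$ on $n$ variables are PAC-learnable with membership queries in time polynomial in $n$ and $T(n^{O(1)})$.*

*Proof.* Apply Theorem 5 to the common shape with $\lambda=n$ and $\delta=1/10$, and sample $S$. Convert each example $(x,f(x))$ to $((x,y^*),f(x))$, and answer VIQ's by simulation. Restrict the resulting predictor to $y=y^*$.

With probability at least $2/5$, a key exists and the learner handles $(C_f,S)$. The simulation therefore succeeds with probability at least $4/15-T(N)2^{-n}$, which exceeds $1/4$ for large $n$. Repeating the procedure and testing the predictors on fresh examples raises the success probability. □

By [4], if factoring Blum integers is hard, then no polynomial time learner exists above the threshold, even with random examples or BEQ's. The example distribution in this reduction depends on $S$ through the key. We do not prove hardness for a distribution fixed before the wires are sealed.

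## 5 Learning with experiments

We first give an algorithm for circuits in which every wire is open, and then apply it to $C/S$.

A *path* is a sequence $P=(v_1,\dots,v_t)$ with $v_1=z$ and $v_{i+1}\in I(v_i)$. Its *tip* is $v_t$, and its *span* is the set $\{z\}\cup I(v_1)\cup\dots\cup I(v_t)$. The span of a circuit is the largest size of the span of a path.

**Theorem 8.** *Given $b$, circuits of span at most $b$ with no sealed wires are learnable deterministically in time $2^{O(b)}\mathrm{poly}(N)$ using VIQ's.*

### 5.1 Gathering test paths

**Lemma 9.** *A circuit of span at most $b$ has at most $2^b$ paths.*

*Proof.* Fix a topological order. List the span of $P$ in reverse order, writing 1 for a wire on $P$ and 0 for any other wire. The first wire is $z$. Each later wire is the topologically last unlisted input of the wires already marked 1, and the list ends when there is no such input. Thus the bit strings determine the paths and form a prefix-free code of length at most $b$. □

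Let $P$ have tip $w$. For $x\in\{0,1\}^W$, let $x^P$ be the experiment that leaves $P$ free and fixes the other wires as in $x$. Define the *reading* of $P$ by
$$\varphi_P(x)=\begin{cases}g_w(x)&\text{if } C(x^P|_{w=0})\ne C(x^P|_{w=1}),\\ \bot&\text{otherwise.}\end{cases}$$
No input of $w$ lies on $P$, so $C(x^P)=C(x^P|_{w=g_w(x)})$. Hence three VIQ's determine $\varphi_P(x)$. Moreover, $\varphi_P$ depends only on wires in the span of $P$.

We learn $\varphi_P$ by a standard method for functions of few variables (see [5]). We may assume $b\le|W|$. A set $U\subseteq\{0,1\}^W$ that realizes all $2^b$ patterns on every $b$ coordinates can be constructed in time $2^{O(b)}\mathrm{poly}(N)$ [10]. Evaluating $\varphi_P$ on $U$ and its Hamming neighbors reveals the relevant wires of $\varphi_P$ and its full table on them.

**Algorithm 1** Gathering test paths

1. Let $\mathcal P$ contain the path $(z)$.
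2. While $\mathcal P$ has an unprocessed path $P$, do the following.
   - Compute the table of $\varphi_P$.
   - For each wire $v$ such that $\{\varphi_P(x|_{v=0}),\varphi_P(x|_{v=1})\}=\{0,1\}$ for some $x$, add $(P,v)$ to $\mathcal P$.

Whenever $(P,v)$ is added, the gate at the tip of $P$ depends on $v$. Thus $\mathcal P$ contains only paths, and by Lemma 9 the algorithm takes time $2^{O(b)}\mathrm{poly}(N)$.

It need not find every path. The next lemma, which refines the test path lemma [3, Lemma 17], shows that it finds enough of them. Call $w$ *live* in $s$ if $C(s|_{w=0})\ne C(s|_{w=1})$. A *restriction* of $s$ is obtained by fixing some free wires, and a *completion* by fixing all of them.

**Lemma 10.** *Suppose $w$ is fixed and live in $s$. Then there are a path $P\in\mathcal P$ with tip $w$, whose other wires are free in $s$, and a completion $x$ of $s$ with $\varphi_P(x)\ne\bot$.*

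*Proof.* We use induction on the number of free wires. If $w=z$, take $P=(z)$. If $w$ is live in a proper restriction of $s$, apply the induction hypothesis to that restriction. Assume that neither case holds.

The output is free in $s$, since $w\ne z$ is live. Let $u$ be the topologically first free wire, so that all its inputs are fixed. Let $\beta_a$ be its value in $s|_{w=a}$. Since $w$ is not live in $s|_{u=\sigma}$, the value $H(\sigma)=C(s|_{w=a,u=\sigma})$ does not depend on $a$. Also $C(s|_{w=a})=H(\beta_a)$. Therefore $\beta_0\ne\beta_1$ and $H(0)\ne H(1)$.

Thus $u$ is live in $s|_{u=0}$. Induction gives a path $P'\in\mathcal P$ with tip $u$, all of whose wires are free in $s$, and a completion $x$ of $s$ with $\varphi_{P'}(x)\ne\bot$.

Each experiment $x^{P'}|_{u=\sigma}$ is a proper restriction of $s$, so $w$ is not live in it. Hence $H'(\sigma)=C(x^{P'}|_{w=a,u=\sigma})$ does not depend on $a$. We have $H'(0)\ne H'(1)$ because $\varphi_{P'}(x)\ne\bot$. It follows that $\varphi_{P'}(x|_{w=a})=\beta_a$ for both values of $a$, so Algorithm 1 adds $P=(P',w)$. Finally, $C(x^P|_{w=a})=H'(\beta_a)$ depends on $a$, so $\varphi_P(x)\ne\bot$. □

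### 5.2 Assembling the hypothesis

A *rule for $w$* is a triple $(P,\alpha,\beta)$, where $P\in\mathcal P$ has tip $w$, $\alpha$ is an assignment to the relevant wires of $\varphi_P$, and $\varphi_P(\alpha)=\beta\ne\bot$. There are at most $4^b$ rules. For each of them,
$$g_w(x)=\beta\quad\text{whenever $x$ extends $\alpha$.}\tag{2}$$

A rule may mention wires that serve only to carry the value of $w$ to the output. Instead of searching for the true inputs of $w$, we discard the conditions on wires that have not yet been placed.

Let $B$ be the set of placed wires. A rule is *active* if its path avoids $B$. Two rules $(P,\alpha,0)$ and $(P',\alpha',1)$ for the same wire *conflict* if $\alpha$ and $\alpha'$ agree on every wire of $B$ that both assign.

**Algorithm 2** Assembling the hypothesis $C'$

1. Let $B=\emptyset$.
2. While $B\ne W$, do the following.
   - Choose $w\notin B$ whose active rules do not conflict.
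   - For each active rule $(P,\alpha,1)$ for $w$, form the conjunction of the conditions that $\alpha$ places on wires of $B$. Give $w$ the gate $h_w$ that is the OR of these conjunctions.
   - Add $w$ to $B$.

**Lemma 11.** *Algorithm 2 terminates, and $C'(s)=C(s)$ for every experiment $s$.*

*Proof.* The topologically first wire $w\notin B$ has $I(w)\subseteq B$. If two of its rules conflicted, their assignments would have extensions that agree on $B$, contradicting (2). Thus a choice is always available. The circuit $C'$ is acyclic by construction. Since there are no conflicts when $w$ is placed, $h_w(x)=\beta$ whenever $x$ extends the assignment of a rule for $w$ that is then active and has value $\beta$.

We prove equivalence by induction on the number of free wires of $s$. If there are none, both circuits output $s_z$. Otherwise let $w$ be the free wire that was placed first, and let $B$ be the set placed before it. All of $B$ is fixed in $s$, and $w$ has some value $\sigma=h_w(s)$ in $C'$. By induction,
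$$C'(s)=C'(s|_{w=\sigma})=C(s|_{w=\sigma}).$$
If $w$ is not live in $s$, the last value equals $C(s)$.

Suppose $w$ is live, and let $\beta$ be its value in $C$. Obtain $s'$ by fixing $w$ and the wires of $I(w)$ to their values in $C$ under $s$. The values on $I(w)$ do not depend on the setting of $w$, so $w$ is live in $s'$. Lemma 10 gives a path $P\in\mathcal P$ avoiding $B$ and a completion $x$ of $s'$ with $\varphi_P(x)=g_w(x)=\beta$. Thus $h_w(x)=\beta$. Since $x$ agrees with $s$ on $B$, we get $\sigma=\beta$, and again $C(s|_{w=\sigma})=C(s)$. □

Algorithm 2 takes time polynomial in $N$ and the number of rules. This proves Theorem 8.

### 5.3 Learning log depth circuits with sealed wires

A single gate of $C/S$ may have large fan-in. The next lemma shows that, at logarithmic depth and below the threshold, an entire path still has only logarithmically many inputs.

**Lemma 12.** *Let $C$ have fan-in at most $k$ and depth at most $d$. Let $q=(1-\varepsilon)/k$ and $J_d=\min(1/\varepsilon,d+1)$. With probability at least $1-\delta$, the span of $C/S$ is at most*
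$$1+4kJ_d^2\big((d+1)(1+\ln k)+\ln(1/\delta)\big).$$

*Proof.* Fix a set $\Gamma_0$ of wires of $C$. Let $\Gamma_{j+1}$ consist of the sealed inputs of wires in $\Gamma_j$ that belong to no earlier set. Write $Z_j=|\Gamma_j|$ and $T(\Gamma_0)=\sum_jZ_j$. We have $Z_j=0$ for $j>d$.

Reveal whether a wire is sealed when it is first encountered as an input. Given the past, $Z_{j+1}$ is stochastically dominated by $\mathrm{Bin}(kZ_j,q)$. Thus, for $0\le\theta\le1$,
$$\mathbb E[e^{\theta Z_{j+1}}\mid\text{past}]\le\exp\big((1-\varepsilon)(\theta+\theta^2)Z_j\big).\tag{3}$$

Let $\xi=1/(4J_d^2)$. Define $\theta_d=\xi$ and $\theta_j=\xi+(1-\varepsilon)(\theta_{j+1}+\theta_{j+1}^2)$. If $\theta_{j+1}\le1/(2J_d)$, then $\theta_j\le2\xi+(1-\varepsilon)\theta_{j+1}$. Downward induction therefore gives
$$\theta_j\le2\xi\sum_{i=0}^{d-j}(1-\varepsilon)^i\le2\xi J_d=\frac1{2J_d}.$$
Applying (3) from the last generation back to the first yields
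$$\mathbb E\,e^{\xi T(\Gamma_0)}\le e^{\theta_0|\Gamma_0|}\le e^{|\Gamma_0|}.\tag{4}$$

The circuit $C$ has at most $k^{d+1}$ paths, each with at most $d+1$ wires. By (4), Markov's inequality and a union bound, with probability at least $1-\delta$ every path $\pi$ of $C$ satisfies
$$T(\pi)\le\xi^{-1}\big((d+1)(1+\ln k)+\ln(1/\delta)\big).$$

Any path $P$ of $C/S$ becomes a path $\pi$ of $C$ when sealed wires are inserted. Starting from $\Gamma_0=\pi$, the set $\bigcup_j\Gamma_j$ contains $P$ and is closed under taking sealed inputs. Hence every wire other than $z$ in the span of $P$ is an input in $C$ to a wire of this set. The span of $P$ therefore has at most $1+kT(\pi)$ elements. □

For $d\le c\log N$ and $\delta=1/N$, the bound is $O(J^2\log N)$. We run the algorithm of Theorem 8 on $C/S$ with this value of $b$, stopping it if it exceeds its time bound.

**Theorem 13.** *In the setting of Theorem 1(1), circuits are learnable in time $N^{O(J^2)}$ using VIQ's.*

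Theorems 4 and 13 give the first part of Theorem 1. Theorem 3 and Theorem 8 with $b=N$ give the second.

The randomness of $S$ is essential. For an arbitrary $S$ we have $T(\pi)\le d+1+|S|$, so polynomial time learning survives $O(\log N)$ adversarially sealed wires. It survives no more than that, because a sealed tree of $m$ binary AND gates is a lock of strength $m$.

## 6 Learning deep circuits

Without a depth bound, learning with VIQ's is NP-hard even when $q=0$ [3, Theorem 3]. Any positive rate makes the obstacle information-theoretic. The construction adapts the clause gadget of that theorem.

**Theorem 14.** *For fixed $q>0$, learning circuits of fan-in 2 and arbitrary depth requires $N^{\Omega(\log N)}$ VIQ's.*

*Proof.* Take $\ell=\lfloor\eta\log n\rfloor$ blocks of $n$ inputs, where the constant $\eta>0$ satisfies $q^\ell\ge n^{-1/2}$. Form $n$ independent *terms*, each a binary AND tree on one uniformly chosen input from each block. Combine the terms by an OR tree. Pass the result through a sequence of stages, one for each pair $x,x'$ of distinct inputs in a common block. A stage uses three gates to map $u$ to $(u\wedge\neg x)\vee(u\wedge\neg x')$. The size is $N=O(n^2\log n)$.

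With probability $1-o(1)$, all gates of some term are sealed. Condition on $S$, the learner's coins and the other terms. If two inputs in a block are both 1, the first two gates of their stage are fixed or 0, so the output does not depend on the sealed term. On any other fixed experiment, that term is 1 with probability at most $n^{-\ell}$.

As in Lemma 2, a learner making $Q$ queries therefore outputs one fixed hypothesis, except with probability $Qn^{-\ell}$. Membership queries with one 1 in each block determine the set of terms, so this hypothesis is correct for at most $n$ choices of the sealed term. Thus $1/3\le o(1)+(Q+n)n^{-\ell}$. □

With counterexamples, the threshold $1/k$ is relevant at every depth.

**Theorem 15.** *For fixed $q<1/k$, circuits of fan-in $k$ and arbitrary depth are learnable in time $N^{O(\log N)}$ using VIQ's and BEQ's.*

*Proof.* Apply (4) with $\Gamma_0=\{w\}$ for each wire $w$, noting that $\xi\ge(1-kq)^2/4$. With probability at least $1-1/N$, every gate of $C/S$ is a composition of $O(\log N)$ gates of fan-in at most $k$. The set $\mathcal F$ of such compositions on the open wires has size $N^{O(\log N)}$.

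We use the elimination method of [3, Section 6]. Each wire begins with all of $\mathcal F$ as candidates. Build a hypothesis by repeatedly placing a wire that has a candidate reading only placed wires. This is possible as long as the true gates remain candidates.

Given a counterexample $s$, let $w$ be its first free wire in the order of placement, and let $g$ be its proposed gate. If $C(s|_{w=g(s)})=C(s)$, continue with the counterexample $s|_{w=g(s)}$. Otherwise $g$ is not the true gate of $w$, and we eliminate it. An experiment with no free wires is never a counterexample, so some candidate is eliminated. Hence there are at most $N|\mathcal F|$ counterexamples, and each is processed in time polynomial in $N$ and $|\mathcal F|$. □

By Corollary 7, the same running time at any fixed $q>1/k$ would make **NC1** PAC-learnable with membership queries in quasi-polynomial time. We leave open the complexity of learning deep circuits at $q=1/k$.
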